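\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\title{Pointwise Reconstruction with one Hidden Node:\\ A Proof without Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
In 2019, Zaresky-Williams showed that a network with one hidden node can reproduce each value of a continuous function, provided that value lies in the range of the output activation and the output weight is chosen separately for each input. His proof uses a nonvanishing derivative to invert the activation. This paper gives a two-sentence proof that uses no inverse, derivative or continuity. The original statement is false with its quantifiers in the printed order. We prove the statement that its proof and discussion describe, in full and under weaker hypotheses.
\end{abstract}

\section{Introduction}

By a theorem of Cybenko \cite{cyb}, networks with one hidden layer and a continuous sigmoidal activation are dense in $C([0,1]^n)$. Seeking explicit weights, Zaresky-Williams \cite{zw} studied the equation $f(x)=\sigma(g(x\delta)\theta)$ one input at a time, under the hypotheses
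\begin{equation}
\begin{gathered}
f,g\in C([a,b]),\qquad \sigma\in C^1([a,b]),\\
g \text{ and } \sigma' \text{ have no zeros in } [a,b],\qquad f([a,b])\subseteq\sigma([a,b]).
\end{gathered}
\tag{H}
\end{equation}
He deduces from $\sigma'\neq0$ that $\sigma$ is invertible, solves for $\theta=\sigma^{-1}(f(x))/g(x\delta)$, and substitutes back. We know of no other published proof of this theorem.

The idea of moving the targets back through the output activation is older. Castillo et al.\ \cite{cas} use it to train one-layer networks by solving linear problems. Toh et al.\ \cite[Section 3.2]{toh} give a pseudoinverse formula for the output weights, which reduces to the quotient above for an invertible activation, one sample, one hidden node and no bias.

Our proof keeps the division step of \cite{zw} and removes the inversion. The derivative condition serves to make the preimage of $f(x)$ \textit{unique}, but the theorem only needs a preimage to \textit{exist}, and that is already one of the hypotheses. Replacing an inverse by a preimage is a standard device, and we claim no credit for it. Evans and Tanner \cite{et}, for instance, remark in their study of weight perturbations that existence of a preimage suffices without uniqueness.

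We give the theorem and its proof first. We then discuss the quantifiers and assumptions, and recover the continuous, multivariate and vector valued versions in \cite{zw}.

\section{Main Theorem and Discussion}

Throughout, $a<b$. The network sends an input $x$ to the hidden value $g(x\delta)$, and then to the output $\sigma(g(x\delta)\theta)$. Here $\delta,\theta\in\mathbb{R}$ are the weights, and $g$ is any real function on a subset of $\mathbb{R}$.

Call $\delta$ \textit{admissible} at $x$ if $g(x\delta)$ is defined and nonzero. When $g$ has domain $[a,b]$ and satisfies (H), this just means $x\delta\in[a,b]$. In that case every $\delta$ for which the hidden value makes sense is admissible, including $\delta=1$. When $g$ is defined and nonzero on all of $\mathbb{R}$, every real $\delta$ is admissible.

\subsection{Pointwise Reconstruction Theorem}

Let $f,\sigma:[a,b]\to\mathbb{R}$ be any functions with $f([a,b])\subseteq\sigma([a,b])$. For every $x\in[a,b]$ and every $\delta$ admissible at $x$, there is a $\theta\in\mathbb{R}$ such that
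$$f(x)=\sigma(g(x\delta)\theta).$$

\subsubsection{Proof}

Since $f(x)\in\sigma([a,b])$, there is a $t\in[a,b]$ with $\sigma(t)=f(x)$. Taking $\theta=t/g(x\delta)$ gives $\sigma(g(x\delta)\theta)=\sigma(t)=f(x)$. \hfill$\square$

\subsubsection{Discussion of Quantifiers and Assumptions}

The statement in \cite{zw} is printed with the quantifiers $\forall x\,\exists\theta\,\forall\delta$. Read literally, it asks for one $\theta$ that serves every $\delta$, and this is false. On $[1,2]$, take $f(u)=\sigma(u)=u$ and $g(u)=e^u$, so that (H) holds. At $x=1$, the admissible weights $\delta=1$ and $\delta=2$ would require both $e\theta=1$ and $e^2\theta=1$.

The intended order is $\forall x\,\forall\delta\,\exists\theta$. Indeed, the weight constructed in \cite{zw} depends on $\delta$, and Section 2.1.2 there explains that $x$ and $\delta$ are fixed before $\theta$ is computed. The same section notes that $\theta$ is undefined where $g$ vanishes. Our theorem covers every pair $(x,\delta)$ for which that construction is defined.

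Neither of our assumptions can be dropped. Every output of the network is a value of $\sigma$, so the range condition is necessary. If $g(x\delta)=0$, the only possible output is $\sigma(0)$, whatever $\theta$ may be.

The regularity conditions in (H) play no part. For example, on $[-1,1]$ we may take $\sigma(t)=\max(t,0)$, which is neither injective nor differentiable, and let $f$ be any function with values in $[0,1]$. Then $\theta=f(x)/g(x\delta)$ works.

\subsubsection{Alternative Statement with Continuous Weights}

Section 2.1.3 of \cite{zw} also asks for weights that vary continuously with $x$. The range condition is omitted there and has to be restored, for the reason just given. The statement is then as follows.

Assume (H), and let $\delta\in C([a,b])$ satisfy $x\delta(x)\in[a,b]$ for all $x$, as $\delta\equiv1$ does. Then there is a $\Theta\in C([a,b])$ such that
$$f(x)=\sigma(g(x\delta(x))\Theta(x))\qquad\text{for all }x\in[a,b].$$

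To prove this, take $t(x)\in[a,b]$ with $\sigma(t(x))=f(x)$ and put $\Theta(x)=t(x)/g(x\delta(x))$. The equation holds by substitution. Since $\sigma'$ is continuous and has no zeros, $c=\min_{[a,b]}|\sigma'|$ is positive. The mean value theorem gives
$$c\,|t(x)-t(x')|\leq|\sigma(t(x))-\sigma(t(x'))|=|f(x)-f(x')|.$$
Hence $t$ is continuous. The denominator $g(x\delta(x))$ is continuous and nonzero, so $\Theta$ is continuous too. \hfill$\square$

Unlike the main theorem, this version fails if the condition $\sigma'\neq0$ is simply deleted. On $[-2,2]$, take $\sigma(t)=t^3-t$, $f(x)=3x$ and $g\equiv1$, which satisfy the rest of (H). The equation becomes $\Theta(x)^3-\Theta(x)=3x$, and it forces $\Theta(-2)=-2$ and $\Theta(2)=2$. A continuous $\Theta$ would therefore take both values $0$ and $1$. Each can occur only at $x=0$, a contradiction.

\subsection{Extension to scalar valued functions on $[a,b]^n$}

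Let $f:[a,b]^n\to\sigma([a,b])$ be any function. Fix $x\in[a,b]^n$ and $\delta\in\mathbb{R}^n$ for which the hidden value
$$\alpha=g\Big(\sum_{k=1}^n x_k\delta_k\Big)$$
is defined and nonzero. Take $t$ with $\sigma(t)=f(x)$. Then $\theta=t/\alpha$ satisfies $\sigma(\alpha\theta)=f(x)$.

\subsection{Extension to vector valued functions}

Let $f=(f_1,\dots,f_m):[a,b]^n\to\mathbb{R}^m$, where each $f_j$ takes values in the range of its own activation $\sigma_j$. With $x$, $\delta$ and $\alpha$ as above, take $t_j$ with $\sigma_j(t_j)=f_j(x)$ and put $\theta_j=t_j/\alpha$. Then
$$(\sigma_1(\alpha\theta_1),\dots,\sigma_m(\alpha\theta_m))=f(x).$$

\subsection{Pointwise reconstruction vs.\ approximation}

Given $p$ sample points, we can use one copy of the last network for each. This reproduces all the samples with $np$ input nodes, $p$ hidden nodes and $mp$ output nodes, the same count as in \cite{zw}.

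In both papers the weights depend on the input, so the result does not give uniform approximation by a single network. To see the difference, take $f(u)=\sigma(u)=u$ and $g\equiv1$ on $[0,1]$. These satisfy (H), yet any fixed pair of weights produces a constant output, whose uniform distance from $f$ is at least $1/2$.

\subsection{Strengths and Weaknesses}

The proof in \cite{zw} relies on one fact from analysis: a function with nonvanishing derivative on an interval is injective. This is usually proved by Rolle's theorem, and so rests on the completeness of $\mathbb{R}$. Our proof of the main theorem removes that step and adds nothing in its place. It uses only the definition of the range and one division, so the same argument works over any field. No explicitness is lost, since under (H) the only choice of $t$ is $\sigma^{-1}(f(x))$ and we obtain the original weight.

The saving is modest, because the original proof was already short. Also, neither proof says how to compute a preimage numerically for a general $\sigma$.

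\section{Conclusion}

With its quantifiers in the intended order, the main theorem of \cite{zw} follows by choosing a preimage of the target and dividing by the hidden value. It holds for arbitrary functions that satisfy the range condition, whenever the hidden value is nonzero. Calculus enters only in showing that the weights can be chosen continuously.

\end{document}
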